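# Joint Identification and Sensing with State-Dependent Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint identification (ID) and sensing, the channel state is both the quantity being sensed and a source of the common randomness on which the ID code is built. Known capacity results assume that the identity and the receiver's query are fixed independently of that state. We ask what remains when they may depend on it through $\rho$ bits per channel use. We consider finite memoryless channels with i.i.d. states, noiseless feedback and positive Shannon capacity, under an average distortion constraint. For randomized encoding, we give a single-letter max-min formula for the ID capacity-distortion function at every $\rho$. For deterministic encoding, we do the same whenever the output is not a function of the input and the state. For the remaining channels we prove only upper bounds. These show that the deterministic capacity can be discontinuous at a channel of positive Shannon capacity. Finally, for both kinds of encoding, we determine the capacity when the identity is fixed and the query may depend on the sender's state estimate.

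## I. Introduction

In identification, introduced by Ahlswede and Dueck [1], a sender holds an identity $i$, a receiver holds a query $j$, and the receiver must decide whether $i=j$. With enough randomness, the number of identities is doubly exponential in the blocklength. Noiseless feedback supplies such randomness even to a deterministic encoder [2]. Both terminals know the channel output, so the sender only has to transmit a short *color* computed from that output and from $i$.

Feedback also lets the sender estimate the channel state. Kobayashi, Caire and Kramer [3] found the resulting capacity-distortion tradeoff for message transmission. Labidi, Zhao, Deppe and Boche [4] posed the problem for ID and expressed the answer as a maximal output entropy. Later work treats simultaneous transmission [5], noisy feedback [6] and secrecy [7].

In all these works, $i$ and $j$ are fixed first and the error is then averaged over the state. The applications suggested in [4] include alarm systems and status monitoring. There, the status being reported or checked may be correlated with the environment being sensed, and such correlation can destroy the guarantee. Suppose that the output is a function of the input and the state, and that the deterministic code of [4] uses $M$ colors. Once the state sequence is given, two of any $M+1$ identities receive the same color.

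We therefore ask: *how many identities can be supported if the identity and the query may depend on the state?* We let the pair $(i,j)$ be any function of the state sequence with at most $2^{n\rho}$ values, and require one code to work for all such functions. For channels of positive Shannon capacity, the deterministic and randomized capacities are
$$
\max_{P}\ \min_{U:\,I(U;S)\le\rho}H(Y|X,U)
\qquad\text{and}\qquad
\max_{P}\ \min_{U:\,I(U;S)\le\rho}H(Y|U),
$$
where $P$ ranges over the input distributions that meet the distortion constraint. The first formula assumes that the channel has some noise besides the state, however little. We show that it can fail without this assumption. The resulting discontinuity differs from that of the ordinary ID feedback capacity [8], which occurs only at zero Shannon capacity.

The closest result in this line of work is [7]. It extracts a short secret key from noise that a wiretapper does not see, an idea we also use. In [7] the main common randomness need not be secret, and no rate is lost. Here the observer chooses the identity and the query, so its knowledge of that randomness does cost rate. In ID under jamming [9] an adversary chooses the states, whereas our states keep their i.i.d. law. Inputs chosen after seeing public coins have been studied in communication complexity [10], [11].

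Our bound on dependence resembles Maurer's bounded-storage model [12], and our use of a short seed to schedule the inputs follows the sampling idea of Nisan and Zuckerman [13]. The inner minimum is the function that governs source coding with a helper [14]–[16]. The colors come from concatenated Reed–Solomon codes, as in [17]. To our knowledge, the capacity problem above has not been posed before.

*Outline:* Section II gives the model and the main results, and Section III proves them. Section IV treats queries that depend on the sender's estimate. Section V discusses what remains open.

*Notation:* Logarithms are binary. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$, $\mathrm{KL}$ for relative entropy, $h_2$ for binary entropy, and $(a)^+=\max\{a,0\}$. The output distribution of a channel $V$ with input distribution $P$ is $PV$. All $o(1)$ terms are uniform over identities and over the selections defined below.

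## II. System Models and Main Results

Let $W_S(y|x,s)$ be a memoryless channel with finite alphabets $\mathcal X,\mathcal S,\mathcal Y$ and noiseless feedback. The states are i.i.d. with law $P_S$, which we take to have full support. Neither terminal is given the states. For $q\in\mathcal P(\mathcal S)$ put
$$
W_q(y|x)=\sum_s q(s)W_S(y|x,s).
$$
Let $W=W_{P_S}$ be the averaged channel and $C(W)$ its Shannon capacity. We call $W_S$ *state-determined* if all its entries are $0$ or $1$. For given alphabets there are only finitely many such channels.

**Definition 1.** A feedback strategy $f=(f^1,\dots,f^n)$ sends $X_t=f^t(Y^{t-1})$ at time $t$. A *randomized code* with identities $\mathcal N=\{1,\dots,N\}$ consists of distributions $Q(\cdot|i)$ on strategies, decoding sets $\mathcal D_i\subset\mathcal Y^n$, and an estimator $\hat S^n=h(X^n,Y^n)\in\mathcal S^n$. The code is *deterministic* if every $Q(\cdot|i)$ is a point mass.

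The decoding sets do not depend on the state, since the receiver does not know it. We write $\Pr_i$ for probabilities when the fixed identity $i$ is sent.

Fix a distortion function $d:\mathcal S\times\mathcal S\to[0,\infty)$. Following [3], [4], let $h^\star(x,y)$ minimize $\mathbb E[d(S,\hat s)|X=x,Y=y]$ over $\hat s$, and put
$$
d^\star(x)=\mathbb E[d(S,h^\star(x,Y))|X=x],\qquad d^\star(P)=\sum_xP(x)d^\star(x).
$$
Let $\mathcal P_D=\{P:d^\star(P)\le D\}$. Throughout, $D\ge\min_x d^\star(x)$ and $\rho\ge0$.

**Definition 2.** A *$\rho$-selection* is a map $\sigma:\mathcal S^n\to\mathcal N\times\mathcal N$ that takes at most $2^{n\rho}$ values. It produces the identity and the query $(I,J)=\sigma(S^n)$. Given $S^n$, the sender draws its strategy from $Q(\cdot|I)$ and uses it over the channel with states $S^n$. A code is an *$(n,N,\lambda,\rho,D)$ code* if every $\rho$-selection satisfies
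$$
\Pr\{Y^n\notin\mathcal D_I\}\le\lambda,\qquad
\Pr\{I\ne J,\ Y^n\in\mathcal D_J\}\le\lambda,\qquad
\frac1n\sum_{t=1}^n\mathbb E\,d(S_t,\hat S_t)\le D+\lambda .
$$

For $\rho=0$ the selections are constant, and these are the usual maximal errors. For $\rho\ge\log|\mathcal S|$, every dependence on the state is allowed.

**Definition 3.** A rate $R>0$ is *achievable* if, for every $\lambda\in(0,\frac12)$ and all large $n$, there is an $(n,N,\lambda,\rho,D)$ code with $N\ge2^{2^{nR}}$. The suprema of the achievable rates for deterministic and randomized codes are $C^d_{ID}(D,\rho)$ and $C^r_{ID}(D,\rho)$. They are zero if no rate is achievable.

For $P\in\mathcal P(\mathcal X)$ and a finite-valued $U$ jointly distributed with $S$, consider the law $P(x)P_{US}(u,s)W_S(y|x,s)$. Define
$$
\Gamma^d(P,U)=H(Y|X,U),\qquad \Gamma^r(P,U)=H(Y|U),
$$
$$
G^a(P,\rho)=\min_{U:\,I(U;S)\le\rho}\Gamma^a(P,U),\qquad a\in\{d,r\}.
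$$
Lemma 10 shows that the minimum is attained and is continuous in $P$.

**Theorem 4.** *If $C(W)>0$ and $W_S$ is not state-determined, then*
$$
C^d_{ID}(D,\rho)=\max_{P\in\mathcal P_D}\ \min_{U:\,I(U;S)\le\rho}H(Y|X,U). \tag{1}
$$

**Theorem 5.** *If $C(W)>0$, then*
$$
C^r_{ID}(D,\rho)=\max_{P\in\mathcal P_D}\ \min_{U:\,I(U;S)\le\rho}H(Y|U). \tag{2}
$$

**Remark 6.** Both converses hold for every channel. They still hold if only the identity, or only the query, may depend on the state. If $D\ge\max_xd^\star(x)$, they are strong converses: above the stated rate, the sum of the two worst-case errors is at least $1-o(1)$.

**Corollary 7.** *Under the assumptions of Theorems 4 and 5, respectively,*
$$
C^d_{ID}(D,0)=\max_{P\in\mathcal P_D}H(Y|X),\qquad C^r_{ID}(D,0)=\max_{P\in\mathcal P_D}H(Y).
$$
*For $\rho\ge H(S)$,*
$$
C^d_{ID}(D,\rho)=\max_{P\in\mathcal P_D}H(Y|X,S)\le C^d_{ID}(D,0)-R_S(D),
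$$
$$
C^r_{ID}(D,\rho)=\max_{P\in\mathcal P_D}\big[I(X;Y|S)+H(Y|X,S)\big],
$$
*where $R_S$ is the rate-distortion function of the state.*

At $\rho=0$, the randomized value is that of [4], [5]. The deterministic value is the upper concave envelope of the average-distortion lower bound in [4, Sec. IV]. For state-determined channels and $\rho\ge H(S)$, the randomized value is exactly the transmission capacity-distortion function $\max_{P\in\mathcal P_D}I(X;Y|S)$ of [3], although our receiver does not know the state.

We next consider the channels excluded from Theorem 4.

**Theorem 8.** *If $W_S$ is state-determined, then*
$$
C^d_{ID}(D,\rho)\le\Big(\max_xH(W(\cdot|x))-\rho\Big)^+ .
$$

This bound can lie strictly below (1), as the following *two-beam channel* shows. The state $S=(S',S'')$ consists of two independent fair bits. Input $1$ probes $S'$ and input $2$ probes $S''$. The output consists of the input and the probed bit, and that bit is erased with probability $\theta$. Only $S'$ is to be sensed, so $d(s,\hat s)=\mathbf 1\{s'\ne\hat s'\}$. Here $C(W)=1$ for every $\theta$.

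**Corollary 9.** *For the two-beam channel with $0<\theta<1$, $D\ge\theta/2$ and $0\le\rho\le1$,*
$$
C^d_{ID}(D,\rho)=h_2(\theta)+1-\theta-\rho\max\Big\{\frac{1-\theta}2,\ 1-2D\Big\}. \tag{3}
$$
*For $\theta=0$ it is at most $1-\rho$. Hence it is discontinuous at $\theta=0$ whenever $D>0$ and $0<\rho\le1$.*

At $\rho=0$ this channel has no tradeoff between ID and sensing. For $\rho>0$ one appears, because concentrating on the target makes the common randomness more predictable. At $\rho=1$ and $D\ge\frac14$, the capacity tends to $\frac12$ as $\theta\downarrow0$, and it is zero at $\theta=0$.

## III. Proof of the Main Results

We treat both kinds of encoding together and omit the superscript $a$ when an argument applies to both.

As in [2], [4], we use Chebyshev's inequality for martingale differences. If $Z_t$ is adapted to a filtration $(\mathcal F_t)$ and $\mathbb EZ_t^2\le\beta$, then
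$$
\Pr\Big\{\Big|\sum_{t=1}^n\big(Z_t-\mathbb E[Z_t|\mathcal F_{t-1}]\big)\Big|>n\epsilon\Big\}\le\frac{\beta}{n\epsilon^2}. \tag{4}
$$
In each application, $\beta$ depends only on the alphabets and $P_S$, because $p\log^2p$ is bounded on $[0,1]$.

For $q\in\mathcal P(\mathcal S)$, let
$$
g^d_P(q)=\sum_xP(x)H(W_q(\cdot|x)),\qquad g^r_P(q)=H(PW_q).
$$
Writing $q_u=P_{S|U=u}$, we have
$$
\sum_uP_U(u)\big(q_u,\ \mathrm{KL}(q_u\|P_S),\ g_P(q_u)\big)=\big(P_S,\ I(U;S),\ \Gamma(P,U)\big). \tag{5}
$$
Conversely, every finite mixture of distributions with mean $P_S$ arises from some $U$.

**Lemma 10.** *The minimum defining $G(P,\rho)$ is attained and is continuous in $P$. Given $P$, $\rho$ and $\delta>0$, there is $\eta>0$ with the following property. For every $n$, if $q_1,\dots,q_n\in\mathcal P(\mathcal S)$ satisfy*
$$
\Big\|\frac1n\sum_tq_t-P_S\Big\|_1\le3\eta,\qquad \frac1n\sum_t\mathrm{KL}(q_t\|P_S)\le\rho+3\eta, \tag{6}
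$$
*then $\frac1n\sum_tg_P(q_t)\ge G(P,\rho)-\delta$.*

*Proof.* The convex hull of $\{(q,\mathrm{KL}(q\|P_S),g_P(q)):q\in\mathcal P(\mathcal S)\}$ is compact. By (5), $G(P,\rho)$ is the least third component among its points with first component $P_S$ and second component at most $\rho$. So the minimum is attained.

If no suitable $\eta$ existed, a convergent sequence of counterexamples with $\eta\to0$ would give such a point with third component at most $G(P,\rho)-\delta$. Continuity follows from the uniform continuity of $(P,q)\mapsto g_P(q)$. ∎

### A. Direct Proof of Theorems 4 and 5

#### 1) Coding Scheme

Fix $P\in\mathcal P_D$ and $0<R<G(P,\rho)$. For a large blocklength $m$, put $\ell=\lceil\sqrt m\rceil$ and $n=m-2\ell$. Let $\mathbb F$ be the field with $2^b$ elements, where $b=\lceil2\log n\rceil$. Identify $\mathbb F^n$ with the extension field of degree $n$, and embed $\mathcal Y^n$ in it.

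The identities are the polynomials $\pi_i$ over this extension field of degree at most $\lfloor2^{nR}\rfloor$. Thus $N\ge2^{2^{nR}}$. For $i\ne j$, the set
$$
\mathcal B_{ij}=\{y^n:\pi_i(y^n)=\pi_j(y^n)\}
$$
has at most $2^{nR}$ elements. Put $\mathcal B_{ii}=\emptyset$.

If $\pi_i(y^n)=(v_0,\dots,v_{n-1})\in\mathbb F^n$, define the color
$$
c_i(y^n,z)=\sum_{k=0}^{n-1}v_kz^k,\qquad z\in\mathbb F.
$$
For $i\ne j$ and $y^n\notin\mathcal B_{ij}$, the two colors agree for at most $n-1$ values of $z$. This is a fraction at most $1/n$ of $\mathbb F$.

The block has three phases, and only the last uses the identity.

1. In the first $\ell$ uses, the sender obtains a seed $(K_1,K_2,Z)\in\mathbb F^3$ as described below.
2. In the next $n$ uses, a randomized sender transmits i.i.d. symbols with law $P$. A deterministic sender transmits $X_t=\xi(K_1+\alpha_tK_2)$. Here $\alpha_1,\dots,\alpha_n\in\mathbb F$ are distinct, and $\xi:\mathbb F\to\mathcal X$ maps the uniform law to a law $P_n$ with $P_n\to P$. For a uniform seed, these inputs are pairwise independent.
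3. In the last $\ell$ uses, the sender transmits $(Z,c_I(Y^n,Z))$ with a transmission code for $W$.

In this subsection, $X^n,S^n,Y^n$ refer to the second phase, and $S^m$ is the whole state sequence. Since $C(W)>0$ and $|\mathbb F|^2<4n^4$, the transmission code can be chosen with maximal error at most $2^{-\gamma\ell}$ for some $\gamma>0$.

The receiver decodes a pair $(z,c)$ and accepts $j$ if $c=c_j(Y^n,z)$. The estimator applies $h^\star$ to each symbol.

#### 2) Common Randomness Generation

A randomized sender draws a uniform seed locally. For a deterministic sender, the assumption of Theorem 4 gives $x_0,y_0$ such that $0<W_S(y_0|x_0,s)<1$ for some $s$. Therefore
$$
\kappa=\sum_sP_S(s)\,\big|1-2W_S(y_0|x_0,s)\big|<1.
$$
The sender transmits $x_0$ throughout the first phase and forms $3b$ disjoint groups of $w=\lfloor\ell/(3b)\rfloor$ uses. Each group yields one seed bit, the parity of the number of outputs equal to $y_0$.

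Given $S^m$, these bits are independent. The total variation distance of one bit from a fair bit is $\frac12\prod_t|1-2W_S(y_0|x_0,S_t)|$, where the product runs over its group. This has mean $\kappa^w/2$. Hence the joint law of $S^m$ and the seed is within $3b\kappa^w/2=o(1)$ of the law in which the seed is uniform and independent of $S^m$.

The later phases and the decoder use the first-phase outputs only through the seed. At a cost of $o(1)$, we may therefore assume that the seed is exactly uniform and independent of $S^m$.

The next lemma shows that the second-phase output cannot be confined to a small set chosen from a description of the states. Case (r) is a list form of the strong converse for source coding with a helper [16]. We prove both cases together.

**Lemma 11.** *Let $M$ be jointly distributed with the i.i.d. sequence $S^n$, and let $X^n$ be independent of $(S^n,M)$. Given these variables, let $Y^n$ have law $W_S^n(\cdot|X^n,S^n)$. Suppose that either*

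- *(d) the $X_t$ are pairwise independent with common law $P_n\to P$, and $R<G^d(P,\rho)$; or*
- *(r) the $X_t$ are i.i.d. with law $P$, and $R<G^r(P,\rho)$.*

*Then there is $\eta>0$ such that $\Pr\{Y^n\in\mathcal B_M\}\to0$, uniformly over all $M$ with at most $2^{n(\rho+\eta)}$ values and all sets $\mathcal B_\mu\subset\mathcal Y^n$ of size at most $2^{nR}$, indexed by the values $\mu$ of $M$.*

*Proof.* Write $G=G(P,\rho)$. Choose $\delta>0$ with $R<G-3\delta$, and take $\eta$ from Lemma 10.

In case (d), put $K=X^n$ and $V_t(y|s)=W_S(y|X_t,s)$. In case (r), let $K$ be constant and put $V_t(y|s)=\sum_xP(x)W_S(y|x,s)$. Define
$$
q_t(s)=\Pr\{S_t=s\,|\,M,S^{t-1}\},\qquad w_t(y)=\sum_sq_t(s)V_t(y|s).
$$
Let $\mathcal F_t$ be generated by $(K,M,S^t,Y^t)$. Given $\mathcal F_{t-1}$, the pair $(S_t,Y_t)$ has law $q_t(s)V_t(y|s)$.

We first check that (6) holds with probability $1-o(1)$. By (4) applied to $\mathbf 1\{S_t=s\}$, the average of the $q_t$ is close to the type of $S^n$, which is close to $P_S$. For the second condition,
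$$
\sum_t\log\frac{q_t(S_t)}{P_S(S_t)}=\log\frac{P_{M|S^n}(M|S^n)}{P_M(M)}\le-\log P_M(M).
$$
The right side exceeds $n(\rho+2\eta)$ with probability at most $2^{-n\eta}$. The $t$-th summand has conditional mean $\mathrm{KL}(q_t\|P_S)$, so (4) gives the second condition. By Lemma 10, with probability $1-o(1)$,
$$
\frac1n\sum_tg_P(q_t)\ge G-\delta .
$$

In case (r), $H(w_t)=g_P(q_t)$. In case (d), condition on $(S^n,M)$, which fixes all the $q_t$. The variables $H(w_t)=H(W_{q_t}(\cdot|X_t))$ are then bounded and pairwise independent, with means $g_{P_n}(q_t)=g_P(q_t)+o(1)$. So in both cases $\frac1n\sum_tH(w_t)\ge G-2\delta$ with probability $1-o(1)$. Applying (4) to $-\log w_t(Y_t)$, we find that the event
$$
E=\Big\{\prod_tw_t(Y_t)\le2^{-n(G-3\delta)}\Big\}
$$
has probability $1-o(1)$.

Finally, condition on $(K,M)$. The probability of $(s^n,y^n)$ factors as
$$
\prod_tw_t(y_t)\cdot\prod_tb_t(s_t),\qquad b_t(s)=\frac{q_t(s)V_t(y_t|s)}{w_t(y_t)}.
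$$
For fixed $y^n$, each $b_t$ is a probability distribution determined by $s^{t-1}$. We choose it arbitrarily where it is undefined. Thus $\sum_{s^n}\prod_tb_t(s_t)=1$. Bounding the first product on $E$, and summing over $s^n$ and then over $y^n\in\mathcal B_M$, gives
$$
\Pr\{E,\ Y^n\in\mathcal B_M\}\le2^{nR}\,2^{-n(G-3\delta)}\to0. \qquad ∎
$$

#### 3) Error Analysis

Fix any $\rho$-selection $(I,J)=\sigma(S^m)$.

The message of the third phase may depend on that phase's states $\tilde S^\ell$. Let $e(v,\tilde s^\ell)$ be the decoding error probability for message $v$ and states $\tilde s^\ell$. Whatever the dependence, decoding fails with probability at most
$$
\mathbb E\max_ve(v,\tilde S^\ell)\le\sum_v\mathbb E\,e(v,\tilde S^\ell)\le4n^42^{-\gamma\ell}=o(1).
$$
This bounds the error of the first kind.

For the second kind, $Z$ is independent of $(I,J,Y^n)$. Therefore
$$
\Pr\{I\ne J,\ J\text{ is accepted}\}\le\Pr\{Y^n\in\mathcal B_{IJ}\}+\frac1n+o(1). \tag{7}
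$$
The variable $M=(I,J)$ takes at most $2^{m\rho}\le2^{n(\rho+\eta)}$ values for large $m$. The second-phase inputs are independent of $S^m$. By Lemma 11, the right side of (7) tends to zero.

The expected distortion of each second-phase symbol is $d^\star(P)+o(1)$, and the other phases have length $o(m)$. The average distortion is thus at most $D+o(1)$. Since $n/m\to1$, every positive rate below $R$ is achievable. ∎

### B. Converse Proof of Theorems 4 and 5

We need a standard form of the reverse Shannon theorem [18]. We include the usual rejection-sampling proof.

**Lemma 12.** *Let $(S,U)$ be any pair of finite-valued variables, and let $\rho>I(U;S)$. There is a random map $\Phi:\mathcal S^n\to\mathcal U^n$, independent of $S^n$, whose realizations take at most $2^{n\rho}$ values, such that the law of $(S^n,\Phi(S^n))$ is within $o(1)$ of $P_{SU}^n$ in total variation.*

*Proof.* Choose $\rho_0\in(I(U;S),\rho)$ and put
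$$
r(u^n,s^n)=2^{-n\rho_0}\,P^n_{U|S}(u^n|s^n)/P_U^n(u^n).
$$
Draw $\lfloor2^{n\rho}\rfloor$ independent words from $P_U^n$, each with an independent uniform mark $\omega\in[0,1]$. Let $\Phi(s^n)$ be the first word with $\omega\le r(u^n,s^n)\le1$, or the first word of the list if there is none.

Put $a(s^n)=P_{U|S}^n(\{r\le1\}|s^n)$. No word qualifies with probability at most $\exp(-a(s^n)2^{-n\rho_0}\lfloor2^{n\rho}\rfloor)$. Otherwise $\Phi(s^n)$ has the law $P^n_{U|S}(\cdot|s^n)$ conditioned on $\{r\le1\}$, which is at distance $1-a(s^n)$ from the unconditioned law. Finally, $\mathbb E\,a(S^n)\to1$ by the law of large numbers. ∎

Let $F=\max_{P\in\mathcal P_D}G(P,\rho)$ and fix $\delta>0$. By continuity and compactness, there is $\epsilon>0$ such that $G(P,\rho)\le F+\delta$ on $\mathcal P_{D+2\epsilon}$.

Fan's minimax theorem [19] states that $\max_x\inf_y\psi=\inf_y\max_x\psi$ if $\psi$ is continuous and concave in $x$ on a compact convex set, and convex in $y$ on a convex set. By (5), the admissible $U$ correspond to a convex set of finite mixtures. The function $\Gamma$ is affine in the mixture, and continuous and concave in $P$. Hence there is a single $U$ with $I(U;S)\le\rho$ and
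$$
\max_{P\in\mathcal P_{D+2\epsilon}}\Gamma(P,U)<F+2\delta. \tag{8}
$$
If $\rho>0$, erasing $U$ with a small probability makes $I(U;S)<\rho$ and preserves (8). If $\rho=0$, we take $U$, and later $\Phi$, to be constant. We discard values of $U$ of probability zero, and put $c=\epsilon/(D+2\epsilon)$.

The next lemma is a conditional version of the image-size bounds of [2], [4]. As in [5], the average distortion constraint enters through Markov's inequality.

**Lemma 13.** *Consider an $(n,N,\lambda,\rho,D)$ code with $\lambda\le\epsilon$. Let $(U_t,S_t)$ be i.i.d. with law $P_{US}$. For each identity $i$ there are sets $\mathcal A_i(u^n)\subset\mathcal D_i$, of size at most $2^{n(F+3\delta)}$, such that*
$$
\Pr\nolimits_i\{Y^n\in\mathcal A_i(U^n)\}\ge c-\lambda-o(1).
$$

*Proof.* Let $P_t$ be the conditional law of $X_t$ given $(U^{t-1},Y^{t-1})$, and let $\bar P=\frac1n\sum_tP_t$. The pair $(U_t,S_t)$ is independent of $(X_t,U^{t-1},Y^{t-1})$. Therefore
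$$
\Pr\nolimits_i(y^n|u^n)=\prod_t(P_tW_{q_{u_t}})(y_t).
$$
Given $(U^{t-1},Y^{t-1})$, minus the logarithm of the $t$-th factor has mean $\Gamma^r(P_t,U)$. For a deterministic code, $P_t$ is a point mass, so this mean also equals $\Gamma^d(P_t,U)$. By (4) and concavity, with probability $1-o(1)$,
$$
-\log\Pr\nolimits_i(Y^n|U^n)\le n\big(\Gamma(\bar P,U)+\delta\big). \tag{9}
$$

For a fixed identity, the posterior of $s^n$ given $(x^n,y^n)$ is proportional to $\prod_tP_S(s_t)W_S(y_t|x_t,s_t)$. So no estimator does better than $h^\star$, and
$$
\mathbb E\,d^\star(\bar P)=\frac1n\sum_t\mathbb E\,d^\star(X_t)\le D+\epsilon .
$$
By Markov's inequality, $\bar P\in\mathcal P_{D+2\epsilon}$ with probability at least $c$. In view of (8), (9) and the error of the first kind, we may take
$$
\mathcal A_i(u^n)=\mathcal D_i\cap\big\{y^n:\Pr\nolimits_i(y^n|u^n)\ge2^{-n(F+3\delta)}\big\}. \qquad ∎
$$

The number of subsets of $\mathcal Y^n$ with at most $L$ elements is bounded by
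$$
\nu(L)=(|\mathcal Y|^n+1)^L .
$$
Suppose that $N\ge2^{2^{nR}}$ with $R>F+3\delta$, and put $L=2^{n(F+3\delta)}$. Then $\nu(L)/N\to0$.

Replace $U^n$ by $\Phi(S^n)$ from Lemma 12. Under a fixed identity, $Y^n$ is generated from $S^n$ in the same way in both experiments. The bound of Lemma 13 therefore changes only by $o(1)$. Averaging over $i$, we find one realization $\varphi$ of $\Phi$ with
$$
\frac1N\sum_i\sum_up(u)\,p_i(u)\ge c-\lambda-o(1).
$$
Here $u$ runs over the values of $\varphi$, and
$$
p(u)=\Pr\{\varphi(S^n)=u\},\qquad p_i(u)=\Pr\nolimits_i\{Y^n\in\mathcal A_i(u)\,|\,\varphi(S^n)=u\}.
$$

For each $u$, group together the identities that have the same set $\mathcal A_i(u)$. In each group choose a *leader* with the largest $p_i(u)$, and let $j^u$ be the leader of the group containing $j$. There are at most $\nu(L)$ leaders for each $u$, so omitting them lowers the average by $o(1)$. Some identity $j$ therefore satisfies
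$$
\sum_{u:\,j^u\ne j}p(u)\,p_j(u)\ge c-\lambda-o(1). \tag{10}
$$

Now use the $\rho$-selection $(I,J)=(j^{\varphi(S^n)},j)$. We have $\mathcal A_{j^u}(u)=\mathcal A_j(u)\subset\mathcal D_j$ and $p_{j^u}(u)\ge p_j(u)$. Hence its error of the second kind is at least the left side of (10). This gives $2\lambda\ge c-o(1)$, which is false for small $\lambda$ and large $n$. So no rate above $F+3\delta$ is achievable, and $\delta$ was arbitrary. ∎

This also proves Remark 6. The selection just used has a fixed query. The reversed selection $(j,j^{\varphi(S^n)})$ has a fixed identity and obeys the same bound, because $\mathcal A_j(u)\subset\mathcal D_{j^u}$. If $D\ge\max_xd^\star(x)$, then $\bar P\in\mathcal P_D$ always. In that case (10) holds with $c=1$ and with $\lambda$ replaced by the maximal error of the first kind.

### C. Proof of Theorem 8

We use the "own subset" argument from the theory of cover-free families [20].

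**Lemma 14.** *If $N>\nu(L)$, there is an identity $i$ such that every subset of $\mathcal D_i$ with at most $L$ elements is contained in some $\mathcal D_j$ with $j\ne i$.*

*Proof.* Otherwise each $\mathcal D_i$ has a subset of size at most $L$ that lies in no other decoding set. These $N$ subsets are distinct, which contradicts $N>\nu(L)$. ∎

Let $H^\star=\max_xH(W(\cdot|x))$ and $\delta>0$. Consider a deterministic code with $\lambda<\frac12$. By (4) applied to $-\log W(Y_t|X_t)$, the set
$$
\mathcal E_i=\{y^n:\Pr\nolimits_i(y^n)\ge2^{-n(H^\star+\delta)}\}
$$
has $\Pr_i$-probability $1-o(1)$. Split $\mathcal E_i\cap\mathcal D_i$ into at most $\lfloor2^{n\rho}\rfloor$ parts, each of size at most
$$
L=\big\lceil2^{n(H^\star+\delta)}/\lfloor2^{n\rho}\rfloor\big\rceil .
$$

Suppose that $N>\nu(L)$, and take $i$ from Lemma 14. Assign to each part a query $j\ne i$ whose decoding set contains it. Send $i$, and let $J$ be the query assigned to the part containing $Y^n$. If $Y^n$ lies in no part, use the query of the first part.

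The code is deterministic and the channel is state-determined, so $Y^n$ is a function of $S^n$. Thus $(i,J)$ is a $\rho$-selection. Its error of the second kind is at least $1-\lambda-o(1)$, which exceeds $\lambda$ for large $n$. Hence $N\le\nu(L)$, and letting $\delta\downarrow0$ proves the theorem. ∎

### D. Proof of Corollaries 7 and 9

If $\rho=0$, then $U$ is independent of $(X,S,Y)$. If $\rho\ge H(S)$, then $U=S$ is admissible, and it is optimal by the Markov chain $U-S-(X,Y)$. Moreover, for $P\in\mathcal P_D$,
$$
H(Y|X)-H(Y|X,S)=I(S;X,Y)\ge I(S;h^\star(X,Y))\ge R_S(D).
$$
This proves Corollary 7.

For the two-beam channel with $p=P(1)$,
$$
H(Y|X,U)=h_2(\theta)+(1-\theta)\big[1-pI(U;S')-(1-p)I(U;S'')\big].
$$
Since the two bits are independent, $I(U;S')+I(U;S'')\le I(U;S)\le\rho$. The bracket is therefore at least $1-\rho\max\{p,1-p\}$. Equality holds if $U$ reveals the more frequently probed bit with probability $\rho$ and is an erasure otherwise.

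We have $d^\star(1)=\theta/2$ and $d^\star(2)=1/2$. So $P\in\mathcal P_D$ exactly when $p(1-\theta)\ge1-2D$. Maximizing over $p$ gives (3). The bound at $\theta=0$ is Theorem 8 with $H^\star=1$. ∎

## IV. Released Estimates

Dependence can also arise from the sensing itself. Suppose that the sender releases $\hat S^n$ to an application, which then decides which identity to query. The identity sent is fixed, but the query is an arbitrary function of the estimate.

**Definition 15.** A code *tolerates release* with parameters $(\lambda,D)$ if, for every identity $i$ and every map $\tau:\mathcal S^n\to\mathcal N\setminus\{i\}$,
$$
\Pr\nolimits_i\{Y^n\notin\mathcal D_i\}\le\lambda,\qquad \Pr\nolimits_i\{Y^n\in\mathcal D_{\tau(\hat S^n)}\}\le\lambda,
$$
and the average distortion under $i$ is at most $D+\lambda$. The capacities $C^d_{\rm rel}(D)$ and $C^r_{\rm rel}(D)$ are defined as in Definition 3.

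Let $\mathcal Q_D$ be the set of joint laws $P(x)P_S(s)W_S(y|x,s)P_{\hat S|XY}(\hat s|x,y)$ with $\mathbb E\,d(S,\hat S)\le D$.

**Theorem 16.** *If $C(W)>0$, then*
$$
C^d_{\rm rel}(D)=\max_{\mathcal Q_D}H(Y|X,\hat S),\qquad C^r_{\rm rel}(D)=\max_{\mathcal Q_D}H(Y|\hat S).
$$

*Direct proof.* Fix a law in $\mathcal Q_D$, a rate $R>0$ below the relevant entropy, and $\lambda>0$. Choose $\delta\in(0,\lambda)$ so that $R+3\delta$ is still below that entropy. We use the code of Section III-A with a new second phase and a new estimator.

The estimator outputs a constant in the first and third phases. Only the seed $Z$ is needed. For deterministic codes, $H(Y|X,\hat S)>0$ implies that $0<W(y_0|x_0)<1$ for some $x_0,y_0$. The parity construction, now with $\kappa=|1-2W(y_0|x_0)|$, gives a nearly uniform $Z$. The second phase will not use the seed, so $Z$ is independent of $Y^n$ and of the estimate. As in (7), it suffices to control the distortion and to show that
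$$
\Pr\{Y^n\in\mathcal B_{i,\tau(\hat S^n)}\}\to0 .
$$

For randomized codes, let the inputs be i.i.d. with law $P$. Let $\mathcal T$ be the set of triples $(x^n,y^n,\hat s^n)$ satisfying
$$
P^n_{XY}(x^n,y^n)\le2^{-n(H(X,Y)-\delta)},\qquad
P^n_{X|Y\hat S}(x^n|y^n,\hat s^n)\ge2^{-n(H(X|Y,\hat S)+\delta)},
$$
$$
\frac1n\sum_t\mathbb E[d(S,\hat s_t)|X=x_t,Y=y_t]\le\mathbb E\,d(S,\hat S)+\delta .
$$
Apply Lemma 12 to the pair $((X,Y),\hat S)$. By the law of large numbers, some realization is an estimator with at most $2^{n(I(X,Y;\hat S)+\delta)}$ values for which the triple lies in $\mathcal T$ with probability $1-o(1)$. Its distortion is at most $D+\delta+o(1)$.

For each pair $(y^n,\hat s^n)$, the first two conditions give
$$
\Pr\{Y^n=y^n,\ (X^n,y^n,\hat s^n)\in\mathcal T\}\le2^{-n(H(X,Y)-H(X|Y,\hat S)-2\delta)}. \tag{11}
$$
At most $2^{n(I(X,Y;\hat S)+\delta+R)}$ pairs have $\hat s^n$ in the range of the estimator and $y^n\in\mathcal B_{i,\tau(\hat s^n)}$. Summing (11) over them gives
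$$
\Pr\{Y^n\in\mathcal B_{i,\tau(\hat S^n)}\}\le2^{-n(H(Y|\hat S)-R-3\delta)}+o(1)\to0 .
$$

For deterministic codes, divide the second phase into segments of length $nP(x)+O(1)$, one for each $x$ in the support of $P$. On segment $x$, send $x$ and use the preceding estimator for the law conditioned on $X=x$. The segments are independent, so both the range sizes and the bounds (11) multiply. The same sum is now at most $2^{-n(H(Y|X,\hat S)-R-3\delta)+O(1)}+o(1)$. The distortion is again at most $D+\delta+o(1)$. ∎

*Converse proof.* Let $F(D)$ be the relevant maximum, and fix $\delta>0$. By compactness, $F(D+\lambda)\le F(D)+\delta$ for small $\lambda$.

Fix $i$, and let $T$ be an independent uniform time index. By the product form of the posterior noted in Lemma 13, the law of $(X_T,S_T,Y_T,\hat S_T)$ lies in $\mathcal Q_{D+\lambda}$. The chain rule gives $H(Y^n|\hat S^n)\le nH(Y_T|\hat S_T)$. For a deterministic code, $X_t$ is a function of $Y^{t-1}$, so it also gives $H(Y^n|\hat S^n)\le nH(Y_T|X_T,\hat S_T)$. In each case,
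$$
H(Y^n|\hat S^n)\le n(F(D)+\delta).
$$

Put $L=2^{n(F(D)+2\delta)}$ and
$$
\mathcal A_i(\hat s^n)=\mathcal D_i\cap\{y^n:\Pr\nolimits_i(y^n|\hat s^n)\ge1/L\},
$$
taking the empty set when $\hat s^n$ has probability zero. These sets have at most $L$ elements. By Markov's inequality,
$$
\Pr\nolimits_i\{Y^n\in\mathcal A_i(\hat S^n)\}\ge c'-\lambda,\qquad c'=\frac{\delta}{F(D)+2\delta}.
$$
If $N>\nu(L)$, Lemma 14 gives an identity $i$ and a map $\tau$ avoiding $i$ with $\mathcal A_i(\hat s^n)\subset\mathcal D_{\tau(\hat s^n)}$ for all $\hat s^n$. The error of the second kind is then at least $c'-\lambda$, which is impossible for $\lambda<c'/2$. Thus $N\le\nu(L)$, and letting $\delta\downarrow0$ completes the proof. ∎

**Remark 17.** In [4] the estimator $h^\star$ can be used without loss of generality. This is no longer true when the estimate is released. Let $Y=X\oplus S$ with $S\sim\mathrm{Bernoulli}(p)$, $0<p<\frac12$, under Hamming distortion. The deterministic capacity in [4] is $h_2(p)$ for every $D\ge0$. Theorem 16, with Fano's inequality and the usual rate-distortion test channel, gives
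$$
C^d_{\rm rel}(D)=h_2(D)=h_2(p)-R_S(D),\qquad0\le D\le p.
$$
By contrast, $h^\star$ releases $\hat S^n=S^n$. Then $H(Y^n|\hat S^n)=0$ for every deterministic code, and the converse argument gives rate zero.

## V. Conclusion and Discussion

The channel state contributes to the ID rate only to the extent that it is unknown to whatever chooses the identity and the query. For channels with $C(W)>0$, Theorem 5 quantifies this for randomized encoding, and Theorem 4 does so for deterministic encoding when the channel is not state-determined. Theorem 16 shows that releasing the estimate can itself cost rate, so the estimator has to be designed together with the ID code.

The noise assumption in Theorem 4 serves only to produce $O(\log n)$ seed bits that are nearly independent of the state. On a state-determined channel with $C(W)>0$, that many local random bits therefore suffice to achieve the rate (1). By Corollary 9, they can raise the double-exponential rate from zero to a positive value.

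Two problems remain open. For deterministic encoding over state-determined channels with $\rho>0$, we have only the upper bounds of Remark 6 and Theorem 8. Also, our converses apply to the stricter per-symbol distortion constraint of [4], but we have proved achievability only under average distortion.
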